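\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cum}{\mathrm{cum}}
\title{Non-random sources having the reference distribution of Yamamoto and Liu's universal statistical test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Yamamoto and Liu's test keeps each ``1'' of a sequence with probability $\alpha\in(0,1)$, changes it to ``0'' otherwise, and applies Coron's test to the return times of $L$-bit blocks.
Hikima, Iwasaki and Umeno derived the variance of its reference distribution and justified the normal approximation.
We determine how much a more accurate reference distribution can achieve.
First, for each fixed $r$, we consider sources with i.i.d.\ blocks for which the first $r$ limiting cumulants of the statistic equal the null values, and we find their least entropy per bit as $L\to\infty$.
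It does not depend on $r$, and it is zero for $\alpha\le2/3$.
Second, for $L\ge3$, we prove that some non-random source with stationary blocks gives exactly the null joint distribution of all the return times if and only if $\alpha\ge(3-\sqrt3)/2=0.633\ldots$.
The suggested value $\alpha=0.66$ lies in both ranges.
Finally, over all $L\ge3$ and all bitwise flipping rules which admit no such source, the supremum of the Pitman efficiency against a bias is $2\sqrt3-3$.
\end{abstract}

\section{Introduction}
A generator of cryptographic keys must produce sequences of high entropy, and randomness tests are the usual way to inspect it.
A test computes a statistic and compares it with a reference distribution.
We expect two things of this distribution.
Truly random sequences should follow it, and defective sequences should not.

Maurer's universal statistical test \cite{Maurer}, a member of NIST SP800-22 \cite{NIST}, was designed for the second purpose.
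It cuts a sequence into $L$-bit blocks and estimates the entropy from their return times.
In Coron's version \cite{Coron}, the limiting mean for i.i.d.\ blocks is exactly the entropy of a block.
Hence Coron's test eventually detects every non-random source with i.i.d.\ blocks.
However, it reacts slowly to a small bias, because the derivative of the entropy vanishes at its maximum.
Yamamoto and Liu \cite{YL} therefore moved the null away from the maximum.
Before Coron's test, they keep each ``1'' only with probability $\alpha$, and they suggest $\alpha=0.66$ and $L=8$.

The theory of these tests has concentrated on the first purpose.
Coron and Naccache \cite{CN} computed the variance for Maurer's test.
Hikima, Iwasaki and Umeno \cite{HIU} computed it for Yamamoto and Liu's test and proved asymptotic normality for fixed $L$.
Johnson \cite{Johnson} studied normal limits for growing $L$.
In the converse direction, Hagerty and Draper \cite{HD} and Kim, Guyot and Kim \cite{KGK} found the least min-entropy compatible with a given mean of Maurer's or Coron's statistic.
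Their bounds use the mean alone and involve no flipping.

It is natural to continue Ref.~\cite{HIU} by deriving the third cumulant, the fourth cumulant, and finally the exact distribution.
We address two problems on how far this can lead.
The first is how much entropy is guaranteed when the first $r$ limiting cumulants agree with the null.
For sources with i.i.d.\ blocks and every fixed $r\ge1$, we show that the guaranteed entropy per bit converges as $L\to\infty$ to
\begin{align}\label{eq:intro}
\begin{cases}
0&(0<\alpha\le 2/3),\\
h\left(\frac{\alpha}{2}\right)-\frac{2-\alpha}{2\alpha}h(\alpha)&(2/3<\alpha<1),
\end{cases}
\end{align}
where $h$ is the binary entropy function.
Thus, in this limit, no finite number of cumulants guarantees more than the mean does.
For $\alpha\le2/3$ and large $L$, a source which emits at most $r+1$ different blocks already has the first $r$ limiting cumulants of the null.

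The second problem is whether the exact joint distribution of all the return times characterizes randomness.
For $\alpha\ge2/3$ it does not, for the elementary reason that a biased source can produce the complement of the flipped null sequence.
The suggested value lies below $2/3$.
We show that for $L\ge3$ and sources with stationary blocks, the true threshold is $(3-\sqrt3)/2=0.633\ldots$.
At $\alpha=0.66$, therefore, there is a biased source which no function of these return times can detect, however long the sequence is.
We also show that other bitwise flipping rules cannot avoid such sources while keeping high sensitivity.
We know of no earlier result on either problem.

The remaining sections are arranged in the following way.
Section 2 recalls the tests.
Section 3 estimates the cumulants of the statistic uniformly in the distribution of a block.
Sections 4 and 5 solve the first and the second problem, respectively, and section 6 concludes.

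\section{Coron's test and Yamamoto and Liu's test}
We use natural logarithms except in the numerical example of section 4.3.
We write $\|\cdot\|_k$ for the $L^k$ norm, $\cum_k$ for the $k$-th cumulant, and $\cum(\cdot,\dots,\cdot)$ for the joint cumulant.

\subsection{Coron's test}
Let $Y_1,Y_2,\dots$ be blocks in $B=\{0,1\}^L$.
The return time $A_n$ is the least $m\in\{1,\dots,n-1\}$ with $Y_{n-m}=Y_n$, and $A_n=n$ if there is no such $m$.
With $Q$ initial blocks and $K$ tested blocks, Coron's statistic is
\begin{align}
f_C=\frac1K\sum_{n=Q+1}^{Q+K}g(A_n),\qquad g(i)=\sum_{j=1}^{i-1}\frac1j .
\end{align}
The sequence $\{A_n\}$ records exactly which blocks are equal to each other, that is, the pattern of $\{Y_n\}$ in the sense of Ref.~\cite{OSZ}.
It is unchanged when the elements of $B$ are renamed.

For a random variable $Y$ with distribution $w$, we put $\iota_w(Y)=-\ln w(Y)$.
Its mean is the entropy $H(w)$, and we denote its variance by $V(w)$.
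For a bit which is one with probability $x$, these are
\begin{align}
h(x)=-x\ln x-(1-x)\ln(1-x),\qquad v(x)=x(1-x)\left(\ln\frac{1-x}{x}\right)^2,
\end{align}
and both are zero at $x=0,1$.

\subsection{Yamamoto and Liu's test}
A source emits blocks $X_1,X_2,\dots$.
It is \emph{truly random} if they are independent and uniform on $B$, and \emph{non-random} otherwise.
We obtain $Y_n$ from $X_n$ by converting the bits independently.
An input ``1'' gives the output ``1'' with probability $\alpha$, and an input ``0'' gives the output ``1'' with probability $\beta$.
We call $(\alpha,\beta)$ a \emph{flipping rule} if
\begin{align}
0\le\beta<\alpha,\qquad p:=\frac{\alpha+\beta}{2}<\frac12 .
\end{align}
Up to the names of the input and output bits, this covers every binary channel whose output depends on the input and is biased under the null.
Yamamoto and Liu's test, as described in Ref.~\cite{HIU}, computes $f_C$ from $\{Y_n\}$ with $\beta=0$.

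Let $W(y|x)$ be the resulting channel on $B$, and let $\mu W$ be the distribution of $Y_n$ when $X_n$ has distribution $\mu$.
Under the null, the bits of $Y_n$ are independent and equal one with probability $p$.
We denote this distribution on $B$ by $\nu$.

\section{Derivation of the cumulants of the test statistic}
In this section, $\{Y_n\}_{n\in\mathbb Z}$ is i.i.d.\ with an arbitrary distribution $w$ on a finite set.
We discard the symbols of probability zero and write $w_b=w(b)$ and $w_{\min}=\min_bw_b$.
Let $\bar A_n$ be the return time in the two-sided sequence, so that $A_n=\min\{\bar A_n,n\}$.
We keep $Q$ fixed and let $K\to\infty$.

\subsection{Existence of the limiting cumulants}
\begin{lem}\label{lem:exist}
For every $k\ge1$, the limit $\gamma_k(w):=\lim_{K\to\infty}K^{k-1}\cum_k(f_C)$ exists and does not depend on $Q$.
It is continuous on each set of distributions with a common support, and $\gamma_1(w)=H(w)$.
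\end{lem}
\begin{proof}
We have $\Pr[\bar A_n>d]\le(1-w_{\min})^d$.
Hence, truncating $A_n$ or $\bar A_n$ at $d$ changes $g(A_n)$ or $g(\bar A_n)$ by at most $Ce^{-cd}$ in $L^k$.
Here $C,c>0$ depend only on $k$ and a lower bound for $w_{\min}$.
The truncated variable is a function of $Y_{n-d+1},\dots,Y_n$.
If the indices $n_1,\dots,n_k$ leave a gap of length $d$, the truncated variables form two independent groups, and their joint cumulant is zero.
Thus the joint cumulants of the $g(A_{n_i})$, and those of the $g(\bar A_{n_i})$, decay exponentially in $\max_i n_i-\min_i n_i$.
Since also
\begin{align}\label{eq:init}
\|g(A_n)-g(\bar A_n)\|_k\le Ce^{-cn},
\end{align}
dominated convergence gives
\begin{align}
\gamma_k(w)=\sum_{n_2,\dots,n_k\in\mathbb Z}\cum\left(g(\bar A_0),g(\bar A_{n_2}),\dots,g(\bar A_{n_k})\right).
\end{align}
For a fixed support, this is a locally uniformly convergent series of continuous functions of $w$.
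The last claim is Coron's identity $\sum_{i\ge1}g(i)w_b(1-w_b)^{i-1}=-\ln w_b$.
\end{proof}
We call $\gamma_k(w)$ the $k$-th \emph{limiting cumulant}.
The normal limit in Ref.~\cite{HIU} is specified by $\gamma_1(\nu)$ and $\gamma_2(\nu)$.

\subsection{The variance}
We use Gordin's martingale method \cite{Gordin}.
The constant $\pi^2/6-1$ below is known from the logarithms of uniform spacings \cite{Darling}.

\begin{lem}\label{lem:var}
As $K\to\infty$, $\sqrt K(f_C-H(w))$ converges in distribution to $\mathcal N(0,\gamma_2(w))$, and
\begin{align}
V(w)\le\gamma_2(w)\le V(w)+\frac{\pi^2}{6}-1 .
\end{align}
\end{lem}
\begin{proof}
We may assume that $w$ is not a point mass.
Let $a_b(n)$ be the least $a\ge0$ with $Y_{n-a}=b$.
Writing $z=1-w_b$, we have $\Pr[a_b(n)=a]=w_bz^a$.
We define
\begin{align}
\psi_b(a)=\sum_{j\ge0}\frac{z^j}{a+1+j},\qquad U_b(a)=g(a+1)+z\psi_b(a).
\end{align}
Then $U_b(0)=-\ln w_b$ and $U_b(a+1)-U_b(a)=w_b\psi_b(a)$.
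Put
\begin{align*}
\Phi_n=\sum_bU_b(a_b(n)),\quad
\eta_n=\psi_{Y_n}(a_{Y_n}(n-1)),\quad
\hat\eta_n=\sum_bw_b\psi_b(a_b(n-1)).
\end{align*}
Since $\bar A_n=a_{Y_n}(n-1)+1$, we obtain
\begin{align}
D_n:=g(\bar A_n)-H(w)+\Phi_n-\Phi_{n-1}=\left(\iota_w(Y_n)-H(w)\right)-(\eta_n-\hat\eta_n).
\end{align}
The variable $\hat\eta_n$ is the conditional mean of $\eta_n$ given the past.
Thus $\{D_n\}$ is a stationary ergodic sequence of square integrable martingale differences, and $K^{-1/2}\sum_{n=1}^KD_n$ converges to $\mathcal N(0,\E[D_1^2])$ \cite{Billingsley}.
By (\ref{eq:init}) and $\Phi_0\in L^2$, the same holds for $\sqrt K(f_C-H(w))$, and $\gamma_2(w)=\E[D_1^2]$.

Using $z^{a+1}\psi_b(a)=\sum_{i>a}z^i/i$ and summing over $a$ first, we get
\begin{align}
\E[\eta_n\mid Y_n=b]&=\frac{w_b}{z}\sum_{i\ge1}z^i=1,\\
\E[\eta_n^2\mid Y_n=b]&=\frac1z\sum_{i,j\ge1}\frac{z^{\max\{i,j\}}-z^{i+j}}{ij}=\sum_{l\ge1}\frac{z^{l-1}}{l^2}\le\frac{\pi^2}{6}.
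\end{align}
Here, the sum of $1/(ij)$ is $l^{-2}+2g(l)/l$ over $\max\{i,j\}=l$ and $2g(l)/l$ over $i+j=l$.
By the first equation, and because $\hat\eta_n$ is independent of $Y_n$, the variable $\eta_n-\hat\eta_n$ is uncorrelated with $\iota_w(Y_n)$.
Therefore $\gamma_2(w)-V(w)=\E[(\eta_n-\hat\eta_n)^2]$, which lies between $0$ and $\mathrm{Var}[\eta_n]\le\pi^2/6-1$.
\end{proof}

\subsection{The higher cumulants}
The constants in the proof of lemma \ref{lem:exist} deteriorate as $w_{\min}\to0$.
We need a bound which is free of $w_{\min}$.
Its proof extends the telescoping covariance formulas of Refs.~\cite{Chatterjee,LRP} by M\"obius inversion on partitions \cite{Speed}, and then sums over trees as in a cluster expansion.

\begin{lem}\label{lem:cum}
For every $k\ge2$, there exists $C_k$ depending only on $k$ such that
\begin{align}
\left|\gamma_k(w)-\cum_k(\iota_w(Y_1))\right|\le C_k\left(1+\|\iota_w(Y_1)-H(w)\|_k\right)^{k-1}.
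\end{align}
\end{lem}
\begin{proof}
In this proof, $C$ denotes constants depending only on $k$.
We take $Q=0$ and call $1,\dots,K$ the sites.
Put $\xi=\iota_w-H(w)$ and $f_b(a)=g(a)+\ln w_b$, so that
\begin{align}\label{eq:fb}
|f_b(a)|\le1+|\ln(w_ba)|.
\end{align}
Then $K(f_C-H(w))=\Xi+R$, where $\Xi=\sum_n\xi(Y_n)$ and $R=\sum_bR_b$.
Here $R_b=\sum_lf_b(n_l-n_{l-1})$, where $n_1<n_2<\cdots$ are the sites carrying $b$ and $n_0=0$.
We have $\cum_k(\Xi)=K\cum_k(\iota_w(Y_1))$.
By multilinearity, it suffices to prove
\begin{align}\label{eq:goal}
\limsup_{K\to\infty}\frac1K|\cum(F_1,\dots,F_k)|\le C\|\xi(Y_1)\|_k^j
\end{align}
when $j\le k-1$ of the $F_i$ equal $\Xi$ and the others equal $R$.

The definitions of $\Xi$ and $R$ make sense when some sites are blank, that is, carry no symbol.
Let $\Delta_mF$ be $F$ minus its value after site $m$ is made blank, and let $\Delta_T=\prod_{m\in T}\Delta_m$.

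\medskip\noindent\emph{Step 1: Expansion.}
We consider arrays $(y^i_m)$ with rows $i=1,\dots,k$ and columns $m=1,\dots,K$.
For a partition $\pi$ of the rows, let $P_\pi$ be the distribution of a column whose entries agree within each class, the common values being i.i.d.\ with distribution $w$.
We order partitions by refinement and define signed measures $\kappa_\sigma$ by $P_\pi=\sum_{\sigma\le\pi}\kappa_\sigma$.
M\"obius inversion gives $|\kappa_\sigma|\le C\sum_\pi P_\pi$.

We say that $\sigma$ \emph{involves} $i$ if $\{i\}$ is not a class of $\sigma$.
In this case $\kappa_\sigma$ annihilates every function $\phi$ which does not depend on the $i$-th entry.
Indeed, $P_\pi(\phi)$ is unchanged when $i$ is split off from its class.
So the sum of $\kappa_\sigma(\phi)$ over those $\sigma\le\pi$ which involve $i$ is zero for every $\pi$, and the claim follows by induction on $\pi$.

The integral of $\prod_iF_i(y^i)$ under $P_\pi^{\otimes K}$ is the product of the mixed moments over the classes of $\pi$.
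It is also the sum of
\begin{align}\label{eq:term}
\int\prod_{i}F_i(y^i)\,d(\kappa_{\sigma_1}\otimes\dots\otimes\kappa_{\sigma_K})
\end{align}
over $\sigma_1\vee\dots\vee\sigma_K\le\pi$.
By M\"obius inversion, $\cum(F_1,\dots,F_k)$ is the sum of (\ref{eq:term}) over the sequences whose join has a single class.

For such a sequence, let $M=\{m_1<\dots<m_s\}$ be the set of sites $m$ at which $\sigma_1\vee\dots\vee\sigma_m$ becomes strictly coarser.
Then $1\le s\le k-1$.
We fix $M$ and $\sigma_{m_1},\dots,\sigma_{m_s}$ and sum over the other partitions.
At each site outside $M$, this produces the probability measure $P_\pi$, where $\pi$ is the current join.

Let $T_i$ be the set of $m\in M$ such that $\sigma_m$ involves $i$.
Since the join of $\sigma_{m_1},\dots,\sigma_{m_s}$ has a single class, every $T_i$ is nonempty, and the graph $\Gamma$ on $M$ joining two sites in a common $T_i$ is connected.
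By the annihilation property, we can replace $F_i$ with $\Delta_{T_i}F_i$.
We then use $|\kappa_\sigma|\le C\sum_\pi P_\pi$ on $M$.
There are at most $C$ choices of $s$ and of the partitions at the $s$ sites.
For each choice, it remains to bound
\begin{align}\label{eq:remain}
\sum_{m_1<\dots<m_s}\E\left[\prod_i\left|\Delta_{T_i}F_i(Y^i)\right|\right].
\end{align}
Here the columns are independent, each row $Y^i$ is i.i.d.\ with distribution $w$, and the distributions of the $s$ columns in $M$ do not depend on their positions.

\medskip\noindent\emph{Step 2: Bound of the differences.}
We condition on the columns in $M$.
For distinct $m,m'\in M$, put
\begin{align}
d(m,m')=\min\left\{w(Y^i_m)|m-m'|\ :\ Y^i_m=Y^i_{m'},\ 1\le i\le k\right\},
\end{align}
with $\min\emptyset=\infty$.
Let $d_*$ be the minimum of $d$ over all pairs in $M$.
Let $d_i$ be its maximum over the pairs in $T_i$, with $d_i=0$ if $|T_i|=1$.
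We write $\ell(x)=1+\max\{0,-\ln x\}$.

If $F_i=\Xi$, then $\Delta_{T_i}F_i$ equals $\xi(Y^i_m)$ for $T_i=\{m\}$ and vanishes for $|T_i|\ge2$.
If $F_i=R$, we claim that the conditional norm satisfies
\begin{align}\label{eq:diff}
\|\Delta_{T_i}R(Y^i)\|_k\le C\,\ell(d_*)\,\ell(w_{\min}m_1)\,e^{-d_i/(2k)}.
\end{align}
The difference vanishes unless row $i$ carries one symbol $b$ on all of $T_i$, and then it equals $\Delta_{T_i}R_b$.
We extend the row beyond $K$ by independent symbols.
Among the positive positions outside $M$ which carry $b$, let $m^-$ be the last before $\min T_i$ (zero if there is none), and let $m^+$ be the first after $\min T_i$.
Let $G$ be the least distance from these positions to $M$.
For $x\ge0$, we have
\begin{align}\label{eq:tails}
\Pr\left[w_b|m^\pm-\min T_i|>x\right]\le e^{k-x},\qquad\Pr[w_bG\le x]\le2kx .
\end{align}

If $m^+<\max T_i$, then $R_b$ is the sum of a function of the sites before $m^+$ and a function of the sites after $m^+$, and so $\Delta_{T_i}R_b=0$.
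The opposite event has probability at most $e^{k-d_i}$ by (\ref{eq:tails}).
On that event, $\Delta_{T_i}R_b$ is a signed sum of at most $C$ terms $f_b(a)$.
Each $a$ is the distance between two points among $m^-$, $m^+$ and the sites of $M$ between them which carry $b$.
Therefore
\begin{align}
\min\{d_*,\ w_bG,\ w_{\min}m_1\}\le w_ba\le w_b(m^+-m^-).
\end{align}
Now (\ref{eq:fb}), (\ref{eq:tails}) and the Cauchy--Schwarz inequality give (\ref{eq:diff}).

\medskip\noindent\emph{Step 3: Summation over the positions.}
If $s\ge2$, we add to $\Gamma$ a pair attaining $d_*$ and choose a spanning tree containing this pair.
The tree has fewer than $k$ edges, and $d\le\max_id_i$ on each of them.
Put $\varphi(x)=\ell(x)^ke^{-x/(2k^2)}$, which is decreasing and integrable on $(0,\infty)$.
By step 2 and H\"older's inequality, the conditional mean of the product in (\ref{eq:remain}) is at most
\begin{align}
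C\,\ell(w_{\min}m_1)^k\,\Pi\sum_{\mathcal T}\prod_{\{m,m'\}\in\mathcal T}\varphi(d(m,m')),\qquad
\Pi:=\prod_{i:F_i=\Xi}\left|\xi(Y^i_{\min T_i})\right|,
\end{align}
where $\mathcal T$ runs over all the trees on $M$.
This also holds for $s=1$, with an empty product.
Further,
\begin{align}
\varphi(d(m,m'))\le\sum_{i=1}^k\mathbf 1\{Y^i_m=Y^i_{m'}\}\,\varphi\left(w(Y^i_m)|m-m'|\right).
\end{align}
We fix one of the at most $C$ trees on the indices $1,\dots,s$ with a row $i$ attached to each edge.
We sum over $m_2,\dots,m_s$ from the leaves toward $m_1$, using $\sum_{n\ne0}\varphi(w_b|n|)\le C/w_b$.
After taking the expectation, the result is at most $C\ell(w_{\min}m_1)^k\E[\Lambda\Pi]$, where
\begin{align}
\Lambda=\prod_{\text{edges }(m,m',i)}\frac{\mathbf 1\{Y^i_m=Y^i_{m'}\}}{w(Y^i_m)} .
\end{align}
Integrating out the leaves one by one shows that the conditional mean of $\Lambda$ given any single column is one.
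Thus $\Lambda$ is a probability density under which each entry still has distribution $w$.
H\"older's inequality gives $\E[\Lambda\Pi]\le\|\xi(Y_1)\|_k^j$.
Finally, $\ell(w_{\min}m_1)=1$ for $m_1\ge1/w_{\min}$, and summing over $m_1\le K$ yields (\ref{eq:goal}).
\end{proof}

\section{Sources having the same cumulants}
In this section, we fix a flipping rule and $r\ge1$, and the blocks $X_n$ are i.i.d.\ with distribution $\mu$.
The entropy guaranteed by $r$ cumulants is
\begin{align}
H_r(L):=\inf\left\{H(\mu)\ :\ \gamma_k(\mu W)=\gamma_k(\nu)\text{ for }k=1,\dots,r\right\}.
\end{align}
For $r\ge2$, every source in this set has the same normal limit as the null, by lemma \ref{lem:var}.

An input bit which is one with probability $q$ gives an output bit which is one with probability $x(q)=\beta+q(\alpha-\beta)$.
Their mutual information is
\begin{align}
I(q)=h(x(q))-qh(\alpha)-(1-q)h(\beta).
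\end{align}
We put
\begin{align}
q_*=\min\left\{1,\ \frac{1-p-\beta}{\alpha-\beta}\right\}.
\end{align}
Since $q_*>1/2$, we always have $I(q_*)\le h(q_*)<\ln2$.
If $\alpha\le1-p$, then $q_*=1$ and $I(q_*)=0$.
For $\beta=0$, $I(q_*)$ is the quantity (\ref{eq:intro}).

\subsection{Lower bound of the entropy}
\begin{lem}\label{lem:lower}
If $\gamma_1(\mu W)=\gamma_1(\nu)$, then $H(\mu)\ge LI(q_*)$.
\end{lem}
\begin{proof}
We may assume $q_*<1$, so that $x(q_*)=1-p$.
Let $q$ be the expected fraction of ones in $X_1$.
Subadditivity and concavity give $Lh(p)=H(\mu W)\le Lh(x(q))$.
Hence $x(q)\le1-p$ and $q\le q_*$.
Since $\beta<\alpha<1-\beta$, we have $h(\alpha)>h(\beta)$.
Then
\begin{align}
Lh(p)\le H(X_1)+H(Y_1|X_1)\le H(\mu)+L\left\{q_*h(\alpha)+(1-q_*)h(\beta)\right\},
\end{align}
which is the claim because $h(p)=h(x(q_*))$.
\end{proof}

\subsection{Construction of the sources}
We first make sources whose outputs have about the entropy of $\nu$ but a smaller $V$.
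We then mix $r+1$ of them, so that the random choice of a component supplies the missing fluctuation.

Fix $q\in(1/2,1]$ such that $x:=x(q)<1-p$.
Then $h(\beta)<h(p)<h(x)$, and there is $\lambda\in(0,1)$ with $\lambda h(x)+(1-\lambda)h(\beta)=h(p)$.

\begin{lem}\label{lem:concave}
We have $v_0:=\lambda v(x)+(1-\lambda)v(\beta)<v(p)$.
\end{lem}
\begin{proof}
Both $h$ and $v$ are symmetric about $1/2$.
On $(0,1/2)$, the ratio
\begin{align}
\frac{v'(t)}{h'(t)}=(1-2t)\ln\frac{1-t}{t}-2
\end{align}
is strictly decreasing.
Hence $v$ is a strictly concave function of $h$.
\end{proof}

By Gauss--Hermite quadrature \cite{Szego}, there is a distribution with positive masses $a=(a_0,\dots,a_r)$ on distinct points $z_0,\dots,z_r$ whose first $r$ moments are those of $\mathcal N(0,v(p)-v_0)$.
For large $L$, the integers
\begin{align}
L_j=\left\lfloor\lambda L+\frac{z_j\sqrt L}{h(x)-h(\beta)}\right\rfloor\qquad(j=0,\dots,r)
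\end{align}
lie between $1$ and $L$.
Let $\mu_j$ be the distribution whose first $L_j$ bits are independent and equal one with probability $q$, and whose other bits are zero.
Put $w_j=\mu_jW$.

If $q=1$, each $\mu_j$ is a point mass, and we put $\mu_j'=\mu_j$.
If $q<1$, we reduce its entropy by the soft covering lemma \cite{Wyner,Cuff}, whose standard proof we include.

\begin{lem}\label{lem:cover}
For every $\varepsilon>0$, there exists $c>0$ with the following property.
For large $L$, there are distributions $\mu_j'$, each on at most $N=\lceil e^{L(I(q)+2\varepsilon)}\rceil$ blocks, such that $\sum_y|\mu_j'W(y)-w_j(y)|\le e^{-cL}$.
\end{lem}
\begin{proof}
Let $\mu_j'$ be the empirical distribution of $N$ independent samples from $\mu_j$.
We split $W(y|b)$ into two parts, according to whether $W(y|b)\le e^{L(I(q)+\varepsilon)}w_j(y)$ or not.
The empirical mean of the first part has variance at most $e^{-\varepsilon L}w_j(y)^2$ at each $y$.
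So it contributes at most $e^{-\varepsilon L/2}$ to the expected sum.
The second part contributes at most
\begin{align}
2\Pr\left[\ln\frac{W(Y|X)}{w_j(Y)}>L(I(q)+\varepsilon)\right],
\end{align}
where $X$ follows $\mu_j$ and $Y$ is its output.
The logarithm is a sum of $L_j\le L$ bounded i.i.d.\ variables with mean $I(q)\ge0$, so this is exponentially small.
Some realization of $\mu_j'$ is at least as good as the expectation.
\end{proof}

For a probability vector $s=(s_0,\dots,s_r)$ with positive entries, we put $\mu^{(s)}=\sum_js_j\mu_j'$.
Let $Z_s$ take the value $z_j$ with probability $s_j$.

\begin{lem}\label{lem:limit}
For $k=1,\dots,r$, uniformly in $s$,
\begin{align}\label{eq:limit}
\lim_{L\to\infty}\frac{\gamma_k(\mu^{(s)}W)-\gamma_k(\nu)}{L^{k/2}}=\cum_k(Z_s)-\cum_k(Z_a).
\end{align}
\end{lem}
\begin{proof}
For a distribution $w$ on $B$, let $T(w)=(\iota_w(Y)-Lh(p))/\sqrt L$, where $Y$ follows $w$.
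For $w=w_j$, the variable $\iota_w(Y)$ is a sum of $L$ bounded independent variables.
Its mean is $Lh(p)+z_j\sqrt L+O(1)$, its variance is $Lv_0+O(\sqrt L)$, and its higher cumulants are $O(L)$.
Hence every moment of $T(w_j)$ converges to that of $\mathcal N(z_j,v_0)$.
In the same way, every moment of $T(\nu)$ converges to that of $\mathcal N(0,v(p))$.

Next, let $w=\sum_js_jw_j$.
We draw $J$ from $s$ and then $Y$ from $w_J$, and write $P(j|y)$ for the conditional distribution of $J$.
Then
\begin{align}
\iota_w(Y)=\iota_{w_J}(Y)-\ln s_J+\ln P(J|Y).
\end{align}
Each of $s_J$ and $P(J|Y)$ is less than $t$ with probability at most $(r+1)t$.
So every moment of the last two terms is bounded uniformly in $s$ and $L$.
It follows that every moment of $T(w)$ converges, uniformly in $s$, to that of the independent sum $Z_s+\mathcal N(0,v_0)$.

The same holds for $w'=\mu^{(s)}W$.
Indeed, for each $l\ge1$, the function $t(-\ln t)^l$ has derivative $O(L^l)$ on $[4^{-L},1]$ and is $O(L^l4^{-L})$ on $[0,4^{-L}]$.
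By lemma \ref{lem:cover}, the $l$-th moments of $\iota_w$ under $w$ and of $\iota_{w'}$ under $w'$ differ by $O(L^l(e^{-cL}+2^{-L}))$.

In particular, the $L^k$ norms of $\iota_{w'}-H(w')$ and $\iota_\nu-H(\nu)$ are $O(\sqrt L)$.
By lemmas \ref{lem:exist} and \ref{lem:cum}, the quotient in (\ref{eq:limit}) equals $\cum_k(T(w'))-\cum_k(T(\nu))+O(L^{-1/2})$.
The first $r$ cumulants of $\mathcal N(0,v(p))$ are those of $Z_a+\mathcal N(0,v_0)$, and the lemma follows.
\end{proof}

\begin{thm}\label{thm:entropy}
For every flipping rule and every fixed $r\ge1$, we have $H_r(L)\ge LI(q_*)$ for all $L$, and
\begin{align}
\lim_{L\to\infty}\frac{H_r(L)}{L}=I(q_*).
\end{align}
If $\alpha\le1-p$, then for all sufficiently large $L$ there is a distribution $\mu$ on at most $r+1$ blocks such that $\gamma_k(\mu W)=\gamma_k(\nu)$ for $k=1,\dots,r$.
\end{thm}
\begin{proof}
The lower bound is lemma \ref{lem:lower}.
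Let $\Psi_L(s)\in\mathbb R^r$ be the vector of the quotients in (\ref{eq:limit}), and let $\Psi(s)$ be its limit.
The support of $\mu^{(s)}W$ does not depend on $s$, so $\Psi_L$ is continuous by lemma \ref{lem:exist}.

The first $r$ moments of $Z_s$ are an invertible affine function of $s$, by the Vandermonde determinant.
Moments and cumulants determine each other polynomially.
Hence $\Psi$ is a homeomorphism from the open simplex onto an open subset of $\mathbb R^r$, and $\Psi(a)=0$.
Take a closed ball in this subset with center $0$.
By lemma \ref{lem:limit}, for large $L$, the continuous map
\begin{align}
y\longmapsto y-\Psi_L(\Psi^{-1}(y))=(\Psi-\Psi_L)(\Psi^{-1}(y))
\end{align}
sends the ball into itself.
Brouwer's fixed point theorem gives $s$ with $\Psi_L(s)=0$.
For this $s$, the first $r$ limiting cumulants agree exactly with the null.

If $\alpha<1-p$, we can take $q=1$, and $\mu^{(s)}$ has at most $r+1$ blocks.
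If $\alpha=1-p$, the single block $11\cdots1$ suffices, because its output is distributed as the complement of a block from $\nu$.
If $\alpha>1-p$, we can take any $q\in(1/2,q_*)$, and
\begin{align}
H(\mu^{(s)})\le\ln((r+1)N)=L(I(q)+2\varepsilon)+O(1).
\end{align}
We let $L\to\infty$, and then $\varepsilon\to0$ and $q\to q_*$.
\end{proof}

\subsection{Numerical example}
Theorem \ref{thm:entropy} is asymptotic in $L$, but the effect appears at the suggested parameters $\alpha=0.66$, $\beta=0$ and $L=8$.
In this example, the unit is the bit.
Let a source emit $11111111$ with probability $s$, and each of $11111110$ and $11111101$ with probability $(1-s)/2$.
The last two output bits have the probabilities
\begin{align*}
0.34-0.2244s,\quad0.33-0.1056s,\quad0.33-0.1056s,\quad0.4356s .
\end{align*}
The output entropy equals the null value $7.319\ldots$ at $s\simeq0.097$.
There $V\simeq1.58$, and lemma \ref{lem:var} bounds the limiting variance by $2.93$.
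The null value computed in Ref.~\cite{HIU} is about $3.11$.
Thus, for large $K$, this source passes the two-sided test more often than a truly random source, although six bits of every block are stuck at one.

\section{Sources having exactly the same distribution}
We call a source an \emph{alias} if it is non-random, its block sequence $\{X_n\}_{n\ge1}$ is stationary, and the whole sequence $\{A_n\}_{n\ge1}$ computed after the flipping has the same distribution as under the null.
Against an alias, the power of every test based on these return times equals its size.
This includes every choice of $g$, $Q$ and $K$, and every second-level test on the resulting p-values.

We say that $w$ is a \emph{rearrangement} of $\nu$ if it is obtained from $\nu$ by a permutation of $B$.
If $\mu W$ is a rearrangement of $\nu$ other than $\nu$ itself, then i.i.d.\ blocks with distribution $\mu$ form an alias.

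\subsection{Construction of an alias}
We write $\bar x=1-x$ and $d=(\alpha-\beta)/2$.
Under the null, the correlation between an input bit and its output is
\begin{align}
\rho=\frac{d}{\sqrt{p\bar p}} .
\end{align}

\begin{lem}\label{lem:alias}
If $L\ge3$ and a flipping rule satisfies $\rho^2\ge2\sqrt3-3$, then it has an alias with i.i.d.\ blocks.
\end{lem}
\begin{proof}
It suffices to treat $L=3$, since we can append independent uniform bits.
We exchange the probabilities of the outputs $110$ and $001$.
The signed measures
\begin{align}
e_0=\frac{(\alpha,\,-\beta)}{2d},\qquad e_1=\frac{(-\bar\alpha,\,\bar\beta)}{2d}
\end{align}
on the input values $(0,1)$ are sent by the channel to the point masses at $0$ and $1$, respectively.
Let $u$ be uniform on $B$, let $\delta=\nu(001)-\nu(110)=p\bar p(\bar p-p)>0$, and put
\begin{align}
\mu=u+\delta\,(e_1\otimes e_1\otimes e_0-e_0\otimes e_0\otimes e_1).
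\end{align}
Then $\mu$ has total mass one, and $\mu W$ is the desired rearrangement.
We only have to show $\mu\ge0$.
We have $8\mu(b)=1+\delta n(b)/d^3$ with the following $n(b)$.
\begin{center}
\begin{tabular}{c|cccccc}\hline
$b$&$000$&$001$&$010,\,100$&$011,\,101$&$110$&$111$\\\hline
$n(b)$&$\alpha\bar\alpha$&$-\beta\bar\beta-4d^2$&$-\alpha\bar\alpha$&$\beta\bar\beta$&$\alpha\bar\beta^2+\bar\alpha\beta^2$&$-\beta\bar\beta$\\\hline
\end{tabular}
\end{center}

Put $s=(\bar p-p)/\sqrt{p\bar p}$, so that $p\bar p=1/(4+s^2)$.
Since $\beta\ge0$, we have $\rho\le\sqrt{p/\bar p}$, and hence $0<s\le s_0:=\rho^{-1}-\rho$.
As $\rho^2>1/3$,
\begin{align}
4d^2=\frac{4\rho^2}{4+s^2}\ge\frac{4\rho^4}{(1+\rho^2)^2}>\frac14\ge\alpha\bar\alpha .
\end{align}
Thus $n(001)$ is the smallest entry of the table.
We have $\beta\bar\beta+4d^2=p\bar p(1-\rho s+3\rho^2)$, and so $\mu(001)\ge0$ is equivalent to
\begin{align}
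F(s):=\rho^3(4+s^2)-s(1-\rho s+3\rho^2)\ge0 .
\end{align}
On $[0,s_0]$, we have $F'(s)=2s\rho(1+\rho^2)-1-3\rho^2\le1-3\rho^2-2\rho^4<0$.
Therefore $F(s)\ge F(s_0)=\rho(\rho^4+6\rho^2-3)\ge0$.
\end{proof}

For $\beta=0$, we have $\rho^2=\alpha/(2-\alpha)$, and the condition becomes $\alpha\ge(3-\sqrt3)/2$.
At $\alpha=0.66$, the values of $8\mu$ in the order of the table are approximately $1.469$, $0.089$, $0.531$, $1$, $2.381$ and $1$.
For instance, the third bit of every block is one with probability $0.3861$.

\subsection{Nonexistence in the independent case}
We now show that for $\beta=0$, no rearrangement appears at a smaller $\alpha$, however large $L$ is.
Put
\begin{align}
\alpha_L=\begin{cases}2/3&(L=1,2),\\(3-\sqrt3)/2&(L\ge3).\end{cases}
\end{align}

\begin{lem}\label{lem:rigid}
Let $\beta=0$ and $0<\alpha<\alpha_L$.
If $\mu$ is a distribution on $B$ and $w=\mu W$ is a rearrangement of $\nu$, then $w=\nu$.
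\end{lem}
\begin{proof}
We identify a block with the set of positions of its ones, and write $y+i$ for $y\cup\{i\}$.
Put $t=(1-\alpha)/\alpha$.
We have
\begin{align}
w(y)=\alpha^{|y|}\sum_{b\supseteq y}\mu(b)(1-\alpha)^{|b|-|y|}.
\end{align}
For $i\notin y$, the quantity $tw(y+i)$ is the part of this sum with $i\in b$.
By inclusion and exclusion, for distinct $i,j\notin y$,
\begin{align}
w(y)-tw(y+i)&\ge0,\label{eq:first}\\
w(y)-tw(y+i)-tw(y+j)+t^2w(y+i+j)&\ge0.\label{eq:second}
\end{align}

Let $\theta=\bar p/p=1+2t$, so that $\nu(y)=\bar p^L\theta^{-|y|}$.
We can write $w(y)=\bar p^L\theta^{-\omega(y)}$, where $\omega$ takes each value $k\in\{0,\dots,L\}$ exactly $\binom Lk$ times.
Since $\alpha<2/3$, we have $t>1/\theta$.
Then (\ref{eq:first}) gives $\omega(y)<\omega(y+i)+1$, and so $\omega$ is nondecreasing under inclusion.

Suppose that $w\ne\nu$.
Let $k$ be the largest integer such that $\{y:\omega(y)=k\}\ne\{y:|y|=k\}$.
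By maximality, $\omega(y)=|y|$ for $|y|>k$, and $\omega(y)\le k$ for $|y|\le k$.
The two sets have the same size, so there is $y$ with $\omega(y)=k$ and $|y|<k$.
By monotonicity, we can enlarge $y$ so that $|y|=k-1$, and then
\begin{align}
\omega(y)=\omega(y+i)=k\qquad\text{for all }i\notin y .
\end{align}
The value $L$ is taken only once, so $k\le L-1$.
Hence there are distinct $i,j\notin y$, and $\omega(y+i+j)=k+1$.
The value $k$ is taken at least three times, so $L\ge3$.
Now (\ref{eq:second}) reads
\begin{align}
0\le1-2t+\frac{t^2}{\theta}=\frac{1-3t^2}{1+2t}.
\end{align}
Thus $t\le1/\sqrt3$, that is, $\alpha\ge(3-\sqrt3)/2$.
This contradicts the assumption.
\end{proof}

\subsection{Stationary case}
Dependence between the blocks does not change the threshold.

\begin{thm}\label{thm:alias}
Let $0<\alpha<1$ and $L\ge1$.
Yamamoto and Liu's test has an alias if and only if $\alpha\ge\alpha_L$.
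In that case, it has an alias with i.i.d.\ blocks.
\end{thm}
\begin{proof}
For $\alpha\ge2/3$, take independent bits which equal one with probability $(2-\alpha)/(2\alpha)\in(1/2,1]$.
The output bits equal one with probability $1-p$, so this is an alias.
The remaining cases with $\alpha\ge\alpha_L$ follow from lemma \ref{lem:alias}.

Let $\alpha<\alpha_L$.
Suppose that $\{X_n\}$ is stationary and $\{A_n\}$ has the null distribution.
By the ergodic theorem, the empirical distribution of $X_1,\dots,X_n$ converges almost surely to a possibly random $\mu$.
By the strong law of large numbers conditionally on $\{X_n\}$, that of $Y_1,\dots,Y_n$ converges to $\mu W$.
The sequence $\{A_n\}$ determines the classes of times with equal blocks, and hence the unordered list of their frequencies.
Under the null, this is almost surely the list of the masses of $\nu$.
So $\mu W$ is almost surely a rearrangement of $\nu$, and $\mu W=\nu$ by lemma \ref{lem:rigid}.

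Let $P$ be the distribution of $Y=\{Y_n\}$, and let $P_0$ be its distribution under the null.
Both are concentrated on sequences with limiting frequencies $\nu$.
For such a sequence, $\{A_n\}$ determines $Y$ up to an element of the finite group $\mathcal G$ of permutations of $B$ which preserve $\nu$.
We obtain a measurable representative of the orbit by naming the classes of equal frequency in order of first appearance.
Hence $P$ and $P_0$ agree on $\mathcal G$-invariant events.
Since $P_0$ is $\mathcal G$-invariant, every event $E$ satisfies
\begin{align}
P(E)\le P(\mathcal GE)=P_0(\mathcal GE)\le|\mathcal G|P_0(E).
\end{align}
In particular, the frequency of each finite string of blocks converges $P$-almost surely to its probability under $P_0$.
Taking expectations and using stationarity, we get $P=P_0$.
The channel matrix and its tensor powers are invertible, so the source is truly random.
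\end{proof}

\subsection{Limit of the sensitivity}
The purpose of the flipping is to detect a small bias.
If the input bits are independent and equal one with probability $1/2+\varepsilon$, the limiting mean of $f_C$ is $Lh(p+2d\varepsilon)$.
As usual, the efficacy of a statistic is the squared derivative of its limiting mean at $\varepsilon=0$, divided by its limiting variance under the null.
The frequency test has efficacy $4L$ per block.
We define the Pitman efficiency relative to it as the ratio of the efficacies,
\begin{align}\label{eq:eff}
\mathrm{eff}=\frac{\{2dLh'(p)\}^2}{4L\gamma_2(\nu)}=\rho^2\,\frac{Lv(p)}{\gamma_2(\nu)} .
\end{align}

\begin{thm}\label{thm:eff}
If $L\ge3$ and a flipping rule has no alias, then $\mathrm{eff}<2\sqrt3-3=0.464\ldots$.
The supremum of $\mathrm{eff}$ over all such $L$ and rules is $2\sqrt3-3$, and it is approached by rules with $\beta=0$.
\end{thm}
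\begin{proof}
Since $V(\nu)=Lv(p)>0$, lemma \ref{lem:var} and (\ref{eq:eff}) give
\begin{align}
\rho^2\,\frac{Lv(p)}{Lv(p)+\pi^2/6-1}\le\mathrm{eff}\le\rho^2 .
\end{align}
The first claim follows from lemma \ref{lem:alias}.
For $\beta=0$ and $\alpha<(3-\sqrt3)/2$, there is no alias by theorem \ref{thm:alias}, and $\mathrm{eff}\to\alpha/(2-\alpha)$ as $L\to\infty$.
This limit tends to $2\sqrt3-3$ as $\alpha\to(3-\sqrt3)/2$.
\end{proof}

\section{Conclusion}
We found two sharp limits on refining the reference distribution of Yamamoto and Liu's test.
For i.i.d.\ blocks and $L\to\infty$, any fixed number of limiting cumulants guarantees exactly the entropy per bit in (\ref{eq:intro}), which is zero at the suggested $\alpha$.
For stationary blocks and $L\ge3$, the exact distribution of the return times characterizes randomness if and only if $\alpha<(3-\sqrt3)/2$, which excludes the suggested $\alpha$.

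These results concern a single flipping rule used alone.
Coron's test without flipping eventually rejects all the non-random sources constructed here, so the flipped test should be run together with it.
We have not determined the least entropy of an alias for general $\alpha\ge\alpha_L$.

\end{document}
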